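# Exact variable selection from marginal statistics with multiple studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal correlations are cheap to compute and easy to share. They are normally used only for screening, because an inactive covariate can be more correlated with the response than every active one, and separating the two is done with the covariate correlation matrix. We show that multiple studies with random effects and a common covariate distribution make this matrix unnecessary. A convex program fits an ellipsoid around the vectors of marginal statistics, and at the population level its contact points are exactly the active covariates, for every positive definite correlation matrix. With $s$ active covariates among $p$ and a common random effect variance, an order of $s+\log p$ studies gives exact selection. No faithfulness or irrepresentability condition is needed. If the active covariates are well conditioned, the required signal strength is of the order that is necessary even with individual data and uncorrelated covariates. Conversely, every marginal rule needs an order of $s/\log^7 s$ studies, and every rule that discards signs needs $\exp(cs^{1/7})$ of them.

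## 1 Introduction

In genomics and related fields, one regression question is often examined by many studies. Individual records are hard to pool, so a study typically releases a single association statistic for each covariate. It is therefore important to know how much of the joint regression model these marginal statistics determine.

Fan and Lv (2008) introduced sure independence screening (SIS), which keeps the covariates with large marginal correlation. Bühlmann, Kalisch and Maathuis (2010) justified such screening through partial faithfulness. Marginal ranking selects the true model only when every active covariate outranks every inactive one; see Genovese et al. (2012) for one study and Kolar and Liu (2012) for several. Ma, Ren and Tseng (2017) proposed using multiple studies with random effects to reduce both false negatives and false positives. Their two-step procedure recovers the covariates whose marginal correlation is nonzero in all studies. Under a common correlated design, this set can contain all $p$ covariates.

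Methods that remove the remaining false positives use more than marginal information. The group Lasso uses the designs, and its selection guarantees assume irrepresentability or coherence (Obozinski, Wainwright and Jordan, 2011; Lounici et al., 2011). Methods for summary data use a correlation matrix from a reference sample (Benner et al., 2016; Zhu and Stephens, 2017; Zou et al., 2022; Knight and Duan, 2023), unless there is only one active covariate.

This paper shows that, in the random effects model of Ma, Ren and Tseng with a common covariate distribution, marginal statistics alone solve the selection problem. We give a convex procedure that recovers the active set from an order of $s+\log p$ studies. It requires only that each inactive covariate have multiple correlation with the active set bounded away from one. We prove that no marginal rule can use fewer studies, up to a power of $\log s$. We also find the exact number of studies, $\binom s2+1$, needed for identifiability when the coefficients are only assumed to have a density.

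Several ingredients have precedents. The covariance formula (3.2) underlies LD score regression (Bulik-Sullivan et al., 2015), where the correlations are supplied. Mizutani (2014) and Gillis and Vavasis (2015) use minimum volume ellipsoids for separable matrix factorization. They assume that all points lie near the convex hull of the generators, which in our setting is an irrepresentability condition. The noiseless limit of our program is the minimum trace problem of quantum detection, whose solution is known to be a weighted square root (Yuen, Kennedy and Lax, 1975; Belavkin, 1975). Our lower bound uses the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

Section 2 gives the model and notation, and Section 3 describes the procedure. Section 4 states the theoretical results, and Section 5 discusses their limits. Section 6 proves the theorems from four lemmas, which are proved in the Appendix.

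## 2 Model and Notation

There are $K$ independent and identically distributed studies. Study $k\in[K]$ draws a coefficient vector $\beta^{(k)}$ and then $n$ independent observations from

$$Y^{(k)}=\sum_{j=1}^p\beta_j^{(k)}X_j^{(k)}+\epsilon^{(k)},\qquad \beta^{(k)}=\mu+b^{(k)}. \tag{2.1}$$

The covariates, errors and coefficients are independent. The errors have mean zero and variance $\sigma^2$. The covariates have mean zero, unit variances and an unknown correlation matrix $\Sigma$. The vectors $\mu$ and $b^{(k)}$ vanish outside an active set $\mathcal A$ of size $s\ge1$. For $j\in\mathcal A$, the $b_j^{(k)}$ are independent with mean zero and variance $\tau_j^2>0$.

Each study reports only its *marginal statistics*

$$\hat\sigma_j^{(k)}=\frac1n\sum_{i=1}^nX_{ij}^{(k)}Y_i^{(k)}\quad(j\in[p]),\qquad \hat v^{(k)}=\frac1n\sum_{i=1}^n(Y_i^{(k)})^2 .$$

A *marginal rule* is any estimator of $\mathcal A$ based on these.

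Let $v=E(Y^{(k)})^2$, and let $h^2=1-\sigma^2/v$ be the explained fraction of variance. Put $d_j=n\tau_j^2/v$ for $j\in\mathcal A$, $d_j=0$ otherwise, and $D=\mathrm{diag}(d_j)$. The subscript $\mathcal A$ on a square matrix denotes its principal submatrix. We assume $\Sigma_{\mathcal A}\succ0$, but $\Sigma$ may be singular.

The signal strength is described by the smallest and largest eigenvalues $\lambda_-$ and $\lambda_+$ of $D_{\mathcal A}^{1/2}\Sigma_{\mathcal A}D_{\mathcal A}^{1/2}$. We write

$$a=\lambda_+\wedge1,\qquad \kappa=\frac{\lambda_+\wedge1}{\lambda_-\wedge1},\qquad R_j^2=\Sigma_{j\mathcal A}\Sigma_{\mathcal A}^{-1}\Sigma_{\mathcal Aj}.$$

Here $R_j^2$ is the squared multiple correlation of $X_j$ with the active covariates. It equals one on $\mathcal A$, and it is less than one elsewhere if $\Sigma\succ0$.

## 3 Screening procedure with multiple studies

### 3.1 The limits of independence screening

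Let $\bar\sigma_j$ and $\hat v$ be the averages of $\hat\sigma_j^{(k)}$ and $\hat v^{(k)}$ over the studies. Define

$$z_j=\sqrt{\frac{n}{K\hat v}}\,\big(\hat\sigma_j^{(k)}-\bar\sigma_j\big)_{k\in[K]}\in\mathbb R^K,\qquad \hat M=(z_i^Tz_j)_{i,j\in[p]}. \tag{3.1}$$

Then $\|z_j\|^2$ is an aggregate chi-square statistic, scaled to be near one for a covariate unrelated to the response. Up to a term of order $h^2$, the matrix $\hat M$ estimates

$$M=\Sigma+\Sigma D\Sigma. \tag{3.2}$$

In particular, $M_{jj}=1+\sum_{i\in\mathcal A}d_i\Sigma_{ij}^2$. An inactive covariate that is correlated with several active ones can have the largest value of $M_{jj}$, and more studies do not change this ranking. We therefore use the directions of the $z_j$ as well as their lengths.

### 3.2 Ellipsoid screening procedure

For a positive definite $K\times K$ matrix $G$, put

$$Q_j(G)=z_j^TG^{-1}z_j,\qquad f(G)=\operatorname{tr}G-\log\det G .$$

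Let $Q_{(1)}(G)\ge Q_{(2)}(G)\ge\cdots$ be the ordered values. The procedure has two tuning parameters, a signal level $\lambda>0$ and a resolution $\eta\in(0,1]$. Write $\bar\lambda=\lambda/(1+\lambda)$, and start with $m=1$.

**Step 1. Fitting the ellipsoid.** Let $\hat G_m$ solve

$$\text{minimize } f(G)\quad\text{subject to}\quad G\succeq(1+\lambda)I,\qquad \frac1m\sum_{l=1}^mQ_{(l)}(G)\le1. \tag{3.3}$$

**Step 2. Screening.** Keep the covariates near or beyond the boundary of the ellipsoid:

$$\hat R_{j,m}^2=1-\frac{1-Q_j(\hat G_m)}{\bar\lambda},\qquad \hat{\mathcal A}_m=\{j:\hat R_{j,m}^2\ge1-\eta/2\}. \tag{3.4}$$

**Step 3. Stopping.** If $|\hat{\mathcal A}_m|\le m$, return $\hat{\mathcal A}=\hat{\mathcal A}_m$. Otherwise increase $m$ by one and repeat.

For $m=1$, Step 1 finds the matrix closest to the identity in Stein's loss, above the floor $(1+\lambda)I$, that brings every aggregate statistic down to its null level. Larger $m$ averages the constraint to reduce noise.

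**Remark 1.** Problem (3.3) is feasible, coercive and strictly convex, so its solution is unique. The bound $Q_j(G)\le t_j$ is a linear matrix inequality, and the sum of the $m$ largest $t_j$ has a linear programming representation. Hence (3.3) is a determinant maximization problem, which interior point methods solve in polynomial time (Vandenberghe, Boyd and Wu, 1998).

Table 1 gives a toy example. The covariates $X_1$ and $X_2$ are active, with correlation $0.5$ and $d_1=d_2=4$. The inactive $X_3$ equals $\sqrt{0.3}\,(X_1+X_2)$ plus independent noise, and $X_4$ is independent of the others. Marginal ranking puts $X_3$ first, and irrepresentability fails because $2\sqrt{0.3}>1$. The ellipsoid nevertheless touches only $z_1$ and $z_2$.

*Table 1. Population values in the toy example with $\lambda=1$, from Theorem 1.*

| | $X_1$ (active) | $X_2$ (active) | $X_3$ (inactive) | $X_4$ (inactive) |
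|---|---|---|---|---|
| $M_{jj}$ | 6 | 6 | 6.4 | 1 |
| $Q_j(\hat G_1)$ | 1 | 1 | 0.95 | 0.5 |
| $\hat R^2_{j,1}$ | 1 | 1 | 0.9 | 0 |

## 4 Theoretical properties

### 4.1 Assumptions and conditions

Fix $L>0$. Let $C_0$ be a sufficiently large constant depending only on $L$ and the constant $\nu$ below. Define the error level

$$\Delta=\sqrt{\frac{\log p}{K}}+a\sqrt{\frac sK}+\frac{h^2}{1+\lambda}.$$

- **(C1)** (Sub-Gaussian tails) For all $u\in\mathbb R^p$, $\|u^TX\|_{\psi_2}\le\nu(u^T\Sigma u)^{1/2}$. Also $\|\epsilon\|_{\psi_2}\le\nu\sigma$ and $\|b_j\|_{\psi_2}\le\nu\tau_j$.
- **(C2)** $\lambda\le\lambda_-/2$ and $n\ge C_0\big\{s+\frac{1+\lambda_+}{1+\lambda}\log(pK)\big\}$.
- **(C3)** $\tau_j=\tau$ for all $j\in\mathcal A$, and $R_j^2\le1-\eta$ for all $j\notin\mathcal A$.
- **(C4)** $\eta\bar\lambda\ge C_0\kappa^2\Delta$.

Condition (C2) says that $\lambda$ is a lower bound on the signal strength and that the studies are not too small. The first part of (C3) is the variance structure used by Ma, Ren and Tseng. The second part excludes inactive covariates that are nearly linear combinations of active ones. Correlations among the inactive covariates are unrestricted.

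Condition (C4) determines the number of studies. Suppose $\lambda_-\ge2$ and $\lambda\ge1$. Then $\kappa=1$, and (C4) reduces to $K\ge C(s+\log p)/\eta^2$ and $h^2\le c\eta\lambda$, whatever the condition number of $\Sigma_{\mathcal A}$.

### 4.2 Consistency of the ellipsoid screening procedure

The first theorem is at the population level and allows arbitrary variances $\tau_j^2$.

**Theorem 1.** *Suppose $\hat M=M$ and $\lambda\le\lambda_-/2$. Then $\hat R_{j,1}^2=R_j^2$ for every $j\in[p]$. Moreover, the map $(\Sigma,D)\mapsto\Sigma+\Sigma D\Sigma$ is one-to-one on pairs of a positive definite correlation matrix and a nonnegative diagonal matrix.*

When $K<p$, the matrix $\hat M$ is singular and can be far from $M$. Our main theorem shows that this does not prevent exact selection.

**Theorem 2.** *Under (C1)–(C4),*

$$P(\hat{\mathcal A}=\mathcal A)=1-O(p^{-L}).$$

The procedure is not told $s$, $\tau$, $\mu$, $\sigma$ or any correlation between covariates.

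**Corollary 1.** *Assume (C1) and (C3) with $\eta=1/B$, and put $d=n\tau^2/v$. Suppose that the eigenvalues of $\Sigma_{\mathcal A}$ lie in $[1/B,B]$, that $|\mu_j|\le B\tau$, and that $d/(4B)\le\lambda\le d/(2B)$. There is a constant $C=C(B,\nu,L)$ such that $P(\hat{\mathcal A}=\mathcal A)=1-O(p^{-L})$ whenever*

$$n\ge C\{s+\log(pK)\},\qquad K\ge C(s+\log p),\qquad \frac{n\tau^2}{v}\ge C\sqrt{\frac{\log p}{K}}. \tag{4.1}$$

Indeed, $\kappa$ and $(1+\lambda_+)/(1+\lambda)$ are bounded, $\bar\lambda\asymp a\asymp d\wedge1$, and $h^2\le(1+B^3)sd/n$. Thus (4.1) implies (C2) and (C4).

**Remark 2.** The last condition in (4.1) has the optimal order when $p\ge2s$ and $h^2\le1/2$, even with individual data and known $\Sigma=I$. The argument is standard; compare Kolar, Lafferty and Wasserman (2011). Take a Gaussian model with $\mu=0$, and reveal $s-1$ active covariates with their coefficients. Given the design, adding covariate $j$ contributes Kullback–Leibler divergence $\{x-\log(1+x)\}/2\le x^2/4$ per study, where $x=\tau^2\sum_iX_{ij}^2/\sigma^2$. By Fano's inequality, the error probability is at least $1-\{K(n\tau^2/\sigma^2)^2+\log2\}/\log(p-s+1)$.

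### 4.3 Sure screening property for arbitrary designs

With more studies, both parts of (C3) can be dropped, and a single pass with $m=1$ is enough.

**Theorem 3.** *Assume (C1), (C2) and $\eta^2\bar\lambda\ge C_0\,\kappa\,\Delta\operatorname{tr}(D)/\lambda$. With probability $1-O(p^{-L})$, we have $\max_j|\hat R_{j,1}^2-R_j^2|\le\eta/4$, and hence*

$$\mathcal A\subseteq\hat{\mathcal A}_1\subseteq\{j:R_j^2>1-\eta\}.$$

So no active covariate is lost, and the only false positives are near linear combinations of active covariates. For example, suppose $\eta$ is fixed, $\lambda_+\asymp\lambda\ge1$, and $sh^2/\lambda$ is small. Then an order of $s^2(s+\log p)$ studies suffices.

### 4.4 The number of studies required

The next theorem shows that the term $s$ in (4.1) is essentially unavoidable for marginal rules. It places no restriction on computation.

**Theorem 4.** *Fix $\lambda_0\ge2$. Consider the Gaussian models (2.1) with $|\mathcal A|=s<p$, $\mu=0$, $\sigma=1$, a common $\tau$, $\lambda_-\ge\lambda_0$, and $R_j^2\le1/4$ for $j\notin\mathcal A$. There is $c=c(\lambda_0)>0$ such that the following hold for all large $s$, once $n$ is large enough.*

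*(i) If $K\le cs/\log^7s$, every marginal rule has $P(\hat{\mathcal A}\ne\mathcal A)\ge1/3$ in one of these models.*

*(ii) If $K\le\exp(cs^{1/7})$, the same holds for every rule that uses only the $|\hat\sigma_j^{(k)}|$ and $\hat v^{(k)}$.*

*(iii) If $K\le\exp(cs^{1/7})$ and each study may have its own correlation matrix satisfying the bounds above, the same holds for every marginal rule.*

Theorem 2 applies to the models used in the proof of (i) as soon as $K\ge C(s+\log p)$. Together with Remark 2, this shows that at a fixed signal level, and for $p\ge2s$, the required number of studies is $s+\log p$ up to a factor $\log^7s$.

Apart from centering and studentization, SIS and the procedures of Ma, Ren and Tseng that use marginal statistics are of the type in (ii). Part (iii) shows that some common correlation structure is necessary.

### 4.5 Partial faithfulness and identifiability

Partial faithfulness holds almost surely when the nonzero coefficients have a joint density, with no independence assumption. The last theorem gives the exact threshold for identifiability at this level of generality. Here $\sigma^2$ is known, so the population marginal statistics of study $k$ amount to $\Sigma\beta^{(k)}$ and $\beta^{(k)T}\Sigma\beta^{(k)}$.

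Say that $\mathcal A$ is *identified* if no model with a positive definite correlation matrix and a different active set of size at most $s$ gives the same values in all $K$ studies.

**Theorem 5.** *Let $2\le s<p$. If $K\ge\binom s2+1$, then $\mathcal A$ is identified for every $\Sigma\succ0$ and Lebesgue almost every choice of the $sK$ active coefficients. If $K\le\binom s2$, there is a $\Sigma\succ0$ for which identification fails on an open set of coefficients.*

## 5 Discussion

Marginal statistics from multiple studies can do more than reduce dimension before a joint analysis. When effects vary across studies from one population, they determine the active set, and they do so from roughly as many studies as there are active covariates.

The procedure uses only between-study variation, so it does not apply to effects that are identical in all studies. It needs lower bounds $\lambda$ and $\eta$ on the signal and the margin, and we have not optimized the dependence on $\eta$. The optimal number of studies is obtained for a common variance $\tau^2$, whereas Theorem 3 pays a further factor $s^2$. We do not know whether that factor, or the logarithms in Theorem 4, can be removed. The procedure has not been evaluated on simulated or real data.

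## 6 Proofs

We use four lemmas. Except in the proof of Theorem 4, the constants $C$ and $c$ depend only on $\nu$ and $L$, and never on $C_0$. Put $\|u\|_*^2=u^T(M+\lambda\Sigma)u$.

**Lemma 1.** *Assume (C1), (C2) and $\Delta\le a/C_0$. There is $C_1=C_1(\nu,L)$ such that, with $\omega_0=C_1\Delta/a$, the following hold for all $j\in[p]$ with probability $1-O(p^{-L})$:*

*(i) $|u^T(\hat M-M)u|\le\omega_0\|u\|_*^2$ for all $u$ supported on $\mathcal A\cup\{j\}$;*

*(ii) $|\hat M_{jj}-M_{jj}|\le a\omega_0$ if $\lambda_+\le1$.*

The next two lemmas are deterministic. Let $Z$ be the $K\times s$ matrix with columns $z_i$, $i\in\mathcal A$. Let $P$ be the projection onto its column space, and put $P^\perp=I-P$. Let $q(x)=(1+\sqrt{1+4x})/2$, so that $q^2-q=x$. For $w\in(0,\infty)^{\mathcal A}$ and $W=\mathrm{diag}(w)$, define

$$G_w=q(ZWZ^T)P+(1+\lambda)P^\perp,\qquad F_w(G)=f(G)+\sum_{i\in\mathcal A}w_iQ_i(G).$$

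By construction,

$$(G_w^2-G_w)P=ZWZ^T. \tag{6.1}$$

**Lemma 2.** *Suppose $G_w\succeq(1+\lambda)I$. Then $G_w$ minimizes $F_w$ over $G\succeq(1+\lambda)I$. If such a $G$ satisfies $F_w(G)-F_w(G_w)\le(1+\lambda)\rho^2$ with $0\le\rho\le c$, then $|Q_j(G)-Q_j(G_w)|\le C\rho\,Q_j(G_w)$ for all $j$.*

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Suppose $\lambda\le\lambda_-/2$, that (i) and (ii) of Lemma 1 hold for some $\omega_0\ge0$, and that $\max_{i\in\mathcal A}|\log(w_i/d_i)|\le\omega$, where $\omega_0\le\omega\le c_0$. Then:*

*(a) $Z$ has rank $s$, and the eigenvalues of $G_w$ on its column space lie in $[1+\lambda_-/2,\,1+2\lambda_+]$. In particular, Lemma 2 applies.*

*(b) $|Q_j(G_w)-1+\bar\lambda(1-R_j^2)|\le Ca\omega$ for all $j\in[p]$.*

*(c) If $R_j^2\ge1/2$, then $ca/\kappa\le-\frac{d}{dt}Q_j(G_{e^tw})\big|_{t=0}\le Ca$.*

The last lemma is a form of the information percolation bound of Polyanskiy and Wu (2020).

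**Lemma 4.** *Put independent uniform signs $x_v$ on the vertices of a finite multigraph. For each edge $e=\{u,v\}$, observe $y_e=a_ex_ux_v+g_e$, where $a_e$ is known and the $g_e$ are independent standard normals. For distinct vertices $o$ and $o'$, the mutual information $I(x_ox_{o'};y)$ is at most the probability that an open path joins them, when the edges are open independently with probabilities $1\wedge2a_e^2$.*

Write $G(t)=G_w$ for the weights $w_i=e^td_i$, and put $Q_j(t)=Q_j(G(t))$. Every $Q_j(t)$ is nonincreasing in $t$.

**Proof of Theorem 1.** Lemma 3 with $\omega_0=\omega=0$ gives $Q_j(0)=1-\bar\lambda(1-R_j^2)$. So $G(0)$ is feasible for (3.3) with $m=1$, and $Q_i(0)=1$ on $\mathcal A$. For any feasible $G$, Lemma 2 gives

$$f(G)\ge F_d(G)-\operatorname{tr}D\ge F_d(G(0))-\operatorname{tr}D=f(G(0)).$$

Hence $\hat G_1=G(0)$ and $\hat R_{j,1}^2=R_j^2$.

Now let $(\Sigma,D)$ and $(\Sigma',D')$ give the same $M$. The matrix $M$ has unit diagonal exactly when $D=0$, so we may assume that $D$ and $D'$ are both nonzero. Choose vectors $z_j$ with Gram matrix $M$, and choose $\lambda$ small enough for both pairs. Both active sets equal $\{j:Q_j(\hat G_1)=1\}$. Equation (6.1) and the full rank of $Z$ then give $D=D'$.

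Finally, suppose $\Sigma'u=t\Sigma u$ with $u\ne0$. Then $t>0$ and $u^TMu=t\,u^T\Sigma u+t^2u^T\Sigma D\Sigma u$, which forces $t=1$. Thus $\Sigma'=\Sigma$. ∎

**Proof of Theorem 2.** Put $\gamma=\eta\bar\lambda$, and let $d$ be the common value of the $d_i$. Since $\gamma\le\lambda_-\wedge1=a/\kappa$, condition (C4) gives $\Delta\le a/C_0$ and

$$\kappa^2a\omega_0\le(C_1/C_0)\gamma,\qquad \kappa^3\omega_0\le C_1/C_0. \tag{6.2}$$

We work on the event of Lemma 1. By (6.2), every $t$ used below satisfies $|t|\le c_0$.

*The solution for $m=s$.* By Lemma 3(b), $|Q_i(0)-1|\le Ca\omega_0$ on $\mathcal A$. By Lemma 3(c), there is therefore a $t_0$ with $|t_0|\le C\kappa\omega_0$ and $\sum_{i\in\mathcal A}Q_i(t_0)=s$. Applying (b) again, with $\delta=Ca\kappa\omega_0\le\gamma/4$, we get

$$|Q_i(t_0)-1|\le\delta\quad(i\in\mathcal A),\qquad Q_j(t_0)\le1-3\gamma/4\quad(j\notin\mathcal A). \tag{6.3}$$

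The $s$ largest values are thus the active ones, and $G(t_0)$ is feasible for $m=s$. Put $w_0=e^{t_0}d$. By Lemma 2, every $G\succeq(1+\lambda)I$ satisfies

$$f(G)\ge f(G(t_0))+w_0\Big\{s-\sum_{i\in\mathcal A}Q_i(G)\Big\}. \tag{6.4}$$

The term in braces is nonnegative when $G$ is feasible, so $\hat G_s=G(t_0)$. The threshold in (3.4) is $Q_j\ge1-\gamma/2$, so (6.3) gives $\hat{\mathcal A}_s=\mathcal A$.

*No stop at $m<s$.* Suppose $|\hat{\mathcal A}_m|\le m<s$. Then $Q_{(l)}(\hat G_m)<1-\gamma/2$ for $l>m$, and so $\sum_{\mathcal A}Q_i(\hat G_m)\le s-(s-m)\gamma/2$. By (6.4),

$$f(\hat G_m)\ge f(G(t_0))+w_0(s-m)\gamma/2. \tag{6.5}$$

We construct a better feasible point. The numbers $Q_i(t_0)-1$, $i\in\mathcal A$, sum to zero and are bounded by $\delta$ in absolute value. The average of any $m$ of them is therefore at most

$$\delta\min\{1,(s-m)/m\}\le2\delta(s-m)/s.$$

Take $t_1=t_0+C\kappa\delta(s-m)/(as)$ with $C$ large. By Lemma 3(c) and (6.2), for $i\in\mathcal A$,

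$$2\delta\,\frac{s-m}s\le Q_i(t_0)-Q_i(t_1)\le C'\kappa\delta\,\frac{s-m}s\le\frac\gamma4 .$$

The active values remain above the inactive ones, so $G(t_1)$ is feasible for this $m$. Lemma 2 at the weights $e^{t_1}d$ gives

$$f(G(t_1))\le f(G(t_0))+e^{t_1}d\sum_{i\in\mathcal A}\{Q_i(t_0)-Q_i(t_1)\}\le f(G(t_0))+Cw_0\kappa\delta(s-m).$$

By (6.2), $C\kappa\delta<\gamma/2$ when $C_0$ is large. This contradicts (6.5), so the procedure stops at $m=s$ and returns $\mathcal A$. ∎

**Proof of Theorem 3.** We have $\operatorname{tr}D\ge\lambda_-\ge\lambda$. The hypothesis therefore gives $\Delta\le a/C_0$ and

$$a\kappa\omega_0\le\frac{C_1}{C_0}\,\frac{\eta^2\bar\lambda\lambda}{\operatorname{tr}D}\le\frac{C_1}{C_0}\,\eta\bar\lambda. \tag{6.6}$$

Work on the event of Lemma 1, and take $t=C\kappa\omega_0\le c_0$ with $C$ large. By Lemma 3(b) at zero and Lemma 3(c), $Q_j(t)\le1$ whenever $R_j^2\ge1/2$. By Lemma 3(b) at $t$,

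$$|Q_j(t)-1+\bar\lambda(1-R_j^2)|\le\delta:=C'a\kappa\omega_0\le\eta\bar\lambda/8\qquad(j\in[p]). \tag{6.7}$$

This gives $Q_j(t)\le1$ for the remaining $j$ as well. So $G(t)$ is feasible for $m=1$, and $f(\hat G_1)\le f(G(t))$. With $w_i=e^td_i$,

$$F_w(\hat G_1)-F_w(G(t))\le\sum_{i\in\mathcal A}w_i\{1-Q_i(t)\}\le2\delta\operatorname{tr}D\le(1+\lambda)\frac{C}{C_0}\eta^2\bar\lambda^2,$$

where the last step uses (6.6). For large $C_0$, Lemma 2 gives $|Q_j(\hat G_1)-Q_j(t)|\le\eta\bar\lambda/8$. Combining this with (6.7) proves the theorem. ∎

**Proof of Theorem 4.** We construct two models that differ by one sign on a hidden cycle of latent factors. This sign decides which of two covariates is active. Steps 1–3 treat the limiting experiment, in which each study gives one draw from $N(0,\Sigma+\Sigma D\Sigma)$.

Fix $d\ge1$ with $(\sqrt{1+2d}-1)/2>\lambda_0$. Let $\varphi(x)=(\sqrt{1+4dx}-1)/(2d)$ be the inverse of $y\mapsto y+dy^2$. It is operator monotone, with $\varphi(x)\le\min(x,\sqrt x)$ and $\varphi(1+d)=1$. For an integer $\ell\ge3$, put $J=4(1+d)^2\ell^3$.

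*Step 1. A cycle with a sign.* Let $e_0,\dots,e_{\ell-1},g_0,\dots,g_\ell$ be independent standard normals, and put $e_\ell=\theta e_0$ with $\theta=\pm1$. Let $M^\theta$ be the covariance matrix of

$$V_0=\sqrt\alpha\,e_0+\sqrt\delta\,g_0,\qquad V_t=\sqrt J\,(e_t-e_{t-1})+\sqrt{1+d}\,g_t\quad(t\in[\ell]).$$

The parameters $\alpha\in[0,(1+d)\ell]$ and $\delta$ are chosen below.

First take $\theta=-1$. Let $\Gamma\succeq(1+d)I$ be the covariance matrix of $V=(V_1,\dots,V_\ell)$. Let $\mathbf c$ be the coefficient vector and $r_1$ the residual variance in the regression of $e_0$ on $V$. Put $r_2=\mathbf c^T\varphi(\Gamma)\mathbf c$.

For $\mathbf c_0=-\mathbf 1/(2\sqrt J)$, telescoping gives $\mathbf c_0^TV=e_0+\sqrt{1+d}\,\mathbf c_0^T(g_t)_{t\ge1}$. Hence $\mathbf c=\{I-(1+d)\Gamma^{-1}\}\mathbf c_0$, and $\|\mathbf c\|\le\|\mathbf c_0\|$. Since also $\mathbf c^T\Gamma\mathbf c\le1$,

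$$r_1\le\frac{(1+d)\ell}{4J},\qquad r_2\le\mathbf c^T\Gamma^{1/2}\mathbf c\le\|\mathbf c\|\le\frac1{4(1+d)\ell}.$$

So $\alpha r_1$ and $\alpha r_2$ are at most $1/4$. Set $\delta=1-\alpha(r_1+r_2)\ge1/2$, which makes $\mathrm{var}(V_0\mid V)=1-\alpha r_2$.

Let $S^-$ be the covariance matrix of $(x_0,x)$, where $x\sim N(0,\varphi(\Gamma))$ and $x_0$ equals $\sqrt\alpha\,\mathbf c^Tx$ plus independent noise of variance $1-\alpha r_2$. Then $S^-_{00}=1$, and the squared multiple correlation of $x_0$ with $x$ is $\alpha r_2\le1/4$. Moreover,

$$M^-=S^-+d\,S^-\,\mathrm{diag}(0,1,\dots,1)\,S^-,$$

because both sides become $\mathrm{diag}(1-\alpha r_2,\Gamma)$ in the coordinates $(x_0-\sqrt\alpha\,\mathbf c^Tx,\;x)$.

Next take $\theta=+1$, with the same $\delta=\delta(\alpha)$. Put $S^+=\varphi(M^+)$, so that $M^+=S^++d(S^+)^2$. At $\alpha=0$ we have $S_{00}^+=\varphi(1)<1$. The average of $e_0,\dots,e_{\ell-1}$ is independent of their differences, so $M^+\succeq\mathrm{diag}(\alpha/\ell,0,\dots,0)$. At $\alpha=(1+d)\ell$ this gives $S_{00}^+\ge1$. By continuity, we can fix $\alpha$ so that $S_{00}^+=1$.

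Coordinate 0 thus has unit variance in both models. It is active for $\theta=+1$ and inactive for $\theta=-1$. Since $M^\pm\succeq\mathrm{diag}(\frac12,1+d,\dots,1+d)$ and $d(S^\pm_{tt})^2\le M^\pm_{tt}$ for $t\in[\ell]$, we also have

$$S^+\succeq\varphi(1/2)I,\qquad 1\le S^\pm_{tt}\le2\sqrt J\quad(t\in[\ell]).$$

*Step 2. Hiding the cycle.* Let $N=2\lfloor(s-1)/(2\ell)\rfloor$, and assume

$$N\ge2\cdot10^4\,KJ^2. \tag{6.8}$$

Take two covariates $0$ and $0'$, together with $\ell$ blocks of covariates $(t,i)\in[\ell]\times[N]$. Fix an array of signs $u=(u_{ti})$.

Let the columns of $U$ be the unit vector of covariate $0$ and, for each $t$, the vector $N^{-1/2}(u_{ti})_i$ in block $t$. Define $U'$ in the same way from $0'$ and the signs $(-1)^iu_{ti}$. All these columns are orthonormal. Let $\Pi_t$ be the projection onto their orthogonal complement within block $t$. Put

$$\Sigma_{\theta,u}=US^\theta U^T+U'S^{-\theta}U'^T+\sum_t\varrho_t\Pi_t,\qquad \varrho_t=\frac{N-S_{tt}^+-S_{tt}^-}{N-2}\in[\tfrac12,1].$$

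This is a positive definite correlation matrix.

Declare all block covariates active, together with $0$ if $\theta=+1$ and $0'$ if $\theta=-1$. Give each active covariate $d_j=d$. Add independent active and inactive covariates to reach the totals $s$ and $p$; these carry no information on $\theta$. Then $\lambda_-\ge d\varphi(1/2)>\lambda_0$, and $R_j^2\le1/4$ outside $\mathcal A$.

Put $\varsigma_t=\varrho_t+d\varrho_t^2\in[3/4,1+d]$. The matrix (3.2) equals $UM^\theta U^T+U'M^{-\theta}U'^T+\sum_t\varsigma_t\Pi_t$. So a draw from the limiting experiment can be represented by $V_0$, $V_0'$ and the block coordinates

$$\frac{u_{ti}}{\sqrt N}\{H_t+(-1)^iH_t'\}+\sqrt{\varsigma_t}\,g_{ti},\qquad H_t=\sqrt J\,(e_t-e_{t-1})+\sqrt{1+d-\varsigma_t}\;\tilde e_t. \tag{6.9}$$

Here $\tilde e_t$ and $g_{ti}$ are further independent standard normals. Primes denote an independent copy with sign $-\theta$. All normal variables are redrawn in each study.

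*Step 3. Percolation.* Let $\theta$ and $u$ be uniform. We give the statistician additional information, which can only increase the information on $\theta$.

First, in every study, reveal $e_0$, $e_0'$ and the absolute values of the other latent variables $e_t,e_t',\tilde e_t,\tilde e_t'$. Then $V_0$ and $V_0'$ carry no further information. Second, (6.9) is a sum of six signal terms and noise. Reveal each term separately, with independent normal noise of variance $\varsigma_t/6$.

Given the revealed values, this is the setting of Lemma 4. The vertices carry the signs $u_{ti}$, the signs of the latent variables, and two further signs $x_o=1$ and $x_{o'}=\theta$. Terms containing $e_0$ or $e_0'$ are edges to $o$, and terms containing $e_\ell$ or $e_\ell'$ are edges to $o'$. Fixing $x_o=1$ is harmless, since a global sign change affects neither the observations nor $x_ox_{o'}$. An edge whose latent variable is $e$ is open with probability at most $16Je^2/N$.

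A self-avoiding path from $o$ to $o'$ must cross every block. It therefore visits $r\ge\ell$ covariate vertices and has $2r$ edges. The number of such paths is at most

$$2KN\cdot(6K\cdot2N)^{r-1}\cdot2K\le K(12KN)^r.$$

Each interior latent variable appears on two edges of the path, and $Ee^4=3$. The two end edges contribute a further factor of at most 3. After averaging over the revealed values, each path is therefore open with probability at most $3^r(16J/N)^{2r}$. By Lemma 4 and (6.8),

$$I(\theta;\text{data})\le K\sum_{r\ge\ell}\Big(\frac{9216\,KJ^2}{N}\Big)^r\le2K2^{-\ell}.$$

By Pinsker's inequality, the two mixtures over $u$ satisfy

$$\mathrm{TV}(P_{\theta=+1},P_{\theta=-1})\le2(K2^{-\ell})^{1/2}. \tag{6.10}$$

*Step 4. Conclusion.* Condition (6.8) holds if $s\ge C(d)K\ell^7$. For (i), take $\ell=\lceil\log_2s\rceil+8$. Then (6.10) is at most $1/8$.

For (iii), draw $u$ independently in each study. Apply (6.10) to a single study with $\ell=\lfloor c's^{1/7}\rfloor$. The distance for $K$ studies is then at most $2K2^{-\ell/2}\le1/8$. Changing $u$ only changes the signs of coordinates, so the law of the absolute values does not depend on $u$. The same bound therefore covers (ii).

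It remains to return to model (2.1), with $\tau^2=d/n$. Put $v_\beta=1+\beta^T\Sigma\beta$. Given $\beta$ and the responses of study $k$,

$$\sqrt n\,\hat\sigma^{(k)}\sim N\Big(\frac{\hat v^{(k)}}{v_\beta}\Sigma\sqrt n\beta,\ \ \hat v^{(k)}\Big(\Sigma-\frac{\Sigma\beta\beta^T\Sigma}{v_\beta}\Big)\Big).$$

Given $\beta$, we have $n\hat v^{(k)}\sim v_\beta\chi_n^2$. Let $n\to\infty$ with $\sqrt n\beta$ fixed. Then $v_\beta=1+O(1/n)$, so this law is within total variation $O(n^{-1/2})$ of $\chi_n^2$, and $\hat v^{(k)}\to1$ in probability.

Averaging over $\sqrt n\beta\sim N(0,D)$ shows that the law of $(\sqrt n\hat\sigma^{(k)},n\hat v^{(k)})$ is within total variation $o(1)$ of $N(0,M)\otimes\chi_n^2$. Also $v\to1$, so $\lambda_-\ge\lambda_0$ for large $n$. There are finitely many models, so the distance between the two hypotheses is at most $1/3$ for large $n$. They have different active sets, so every rule has average error probability at least $1/3$. ∎

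**Proof of Theorem 5.** Let $B$ be the $s\times K$ matrix of active coefficients, with columns $\beta_k$.

Suppose $K\ge\binom s2+1$. Then $K\ge s$, so almost every $B$ has rank $s$. Let a competing model have correlation matrix $\Sigma'$, active set $\mathcal B\ne\mathcal A$ and coefficients $B'$. The equation $\Sigma_{\cdot\mathcal A}B=\Sigma'_{\cdot\mathcal B}B'$ forces $|\mathcal B|=s$, makes $\Sigma_{\mathcal{BA}}$ invertible, and gives $B'=(\Sigma_{\mathcal B}')^{-1}\Sigma_{\mathcal{BA}}B$. Equality of the variances then reads

$$\beta_k^T\Omega\beta_k=0\quad(k\in[K]),\qquad \Omega=\Sigma_{\mathcal{AB}}(\Sigma'_{\mathcal B})^{-1}\Sigma_{\mathcal{BA}}-\Sigma_{\mathcal A}.$$

If $\Omega=0$, then $\Sigma_{\mathcal B}'=\Sigma_{\mathcal{BA}}\Sigma_{\mathcal A}^{-1}\Sigma_{\mathcal{AB}}$. This is impossible, because its diagonal entry at any $j\in\mathcal B\setminus\mathcal A$ would be $R_j^2<1$.

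So for each $\Sigma'_{\mathcal B}$, every $\beta_k$ lies on a proper quadric. The semialgebraic set of admissible pairs $(\Sigma_{\mathcal B}',B)$ therefore has dimension at most $\binom s2+K(s-1)<Ks$. Its projection to $B$ is a null set, and there are finitely many $\mathcal B$.

For the converse, it is enough to treat $K=\binom s2$, $p=s+1$ and $\mathcal A=[s]$. Let $e_1,\dots,e_s$ now be the standard basis, and let $B_0$ have columns $e_i+e_j$, $i<j$. Consider symmetric matrices $H$ with diagonal $(1-t,1,\dots,1)$ that satisfy

$$\beta_k^TH^{-1}\beta_k=\|\beta_k\|^2\qquad(k\in[K]).$$

At $(H,t,B)=(I,0,B_0)$, the linearized equations are $\dot H_{ii}+\dot H_{jj}+2\dot H_{ij}=0$. The implicit function theorem gives a smooth solution $H(t,B)\succ0$ near this point. It satisfies $H(0,B)=I$ and $\partial_tH_{12}(0,B_0)=1/2$.

For $x_0=(e_1+2e_2)/\sqrt5$, the derivative of $x_0^THx_0$ in $t$ at this point is $1/5$. Fix $x=(1-\delta)x_0$ with $\delta>0$ small. For every $B$ near $B_0$, there is then a small $t>0$ with $x^TH(t,B)x=1$.

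Put $V=(e_1,\dots,e_s,x)$, and define

$$\Sigma=V^TV+\mathrm{diag}(0,\dots,0,1-\|x\|^2),\qquad \Sigma'=V^THV+\mathrm{diag}(t,0,\dots,0).$$

Both are positive definite correlation matrices, and $\Sigma$ does not depend on $B$. Choose $\beta_k'$ supported on $\{2,\dots,s+1\}$ with $V\beta_k'=H^{-1}\beta_k$. Both models then have marginal covariances $V^T\beta_k$ and explained variances $\|\beta_k\|^2$. ∎

## Appendix

### S1. Proof of Lemma 1

We use the Bernstein and Hanson–Wright inequalities and the standard net bounds for sub-Gaussian means and covariances (Vershynin, 2018, Sections 2.8, 4.6 and 6.2).

Rescale the response so that $v=1$. For one study, write

$$\xi=\sqrt n(\hat\sigma-\Sigma\mu)=\sqrt n\,\Sigma b+\zeta,\qquad \zeta=n^{-1/2}\sum_i(X_iY_i-\Sigma\beta).$$

We have $E(\zeta\mid\beta)=0$ and $E(u^T\zeta)^2=\sigma^2u^T\Sigma u+E\,\mathrm{var}(u^TX\,\beta^TX\mid\beta)$. By (C1), the last term lies in $[0,Ch^2u^T\Sigma u]$. Hence

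$$|E(u^T\xi)^2-u^TMu|\le\frac{Ch^2}{1+\lambda}\|u\|_*^2. \tag{A1}$$

Put $v_\beta=\sigma^2+\beta^T\Sigma\beta\le2+2b^T\Sigma b$. In the standardized effects, the quadratic form $b^T\Sigma b$ has trace at most 1 and operator norm $\lambda_+/n$. So $\|v_\beta\|_{\psi_1}\le C$, and the Hanson–Wright inequality gives

$$P\{v_\beta>6(1+\lambda)\}\le2\exp\{-cn(1+\lambda)/\lambda_+\}.$$

Given $\beta$, Bernstein's inequality gives

$$P\{|u^T\zeta|>t(v_\beta\,u^T\Sigma u)^{1/2}\mid\beta\}\le2\exp\{-c\min(t^2,t\sqrt n)\}. \tag{A2}$$

In particular, $E(u^T\xi)^4\le C\|u\|_*^4$.

Fix $T=\mathcal A\cup\{j\}$ or $T=\{j\}$, and consider $u$ supported on $T$. Vectors in the kernel of $\Sigma$ can be ignored, since $u^T\xi=0$ almost surely for them. Let $\mathcal E$ be the event that $v_\beta\le6(1+\lambda)$ and that $(u^T\zeta)^2\le nv_\beta u^T\Sigma u$ for all such $u$. A $1/2$-net of size $5^{s+1}$, together with (A2) and (C2), gives $P(\mathcal E^c)\le(pK)^{-L-2}$.

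On $\mathcal E$, only the range $t\le\sqrt n$ of (A2) occurs. Hence $\|u^T\xi1_{\mathcal E}\|_{\psi_2}\le C\|u\|_*$. By the Cauchy–Schwarz inequality, the truncation changes the first two moments of $u^T\xi$ by at most $C\|u\|_*/K$ and $C\|u\|_*^2/K$.

The hypothesis on $\Delta$ gives $K\ge s+\log p$. So with probability $1-O(p^{-L-1})$, no study is truncated and, uniformly in $u$,

$$\Big|\frac1K\sum_k\{u^T(\xi^{(k)}-\bar\xi)\}^2-E(u^T\xi)^2\Big|\le C\sqrt{\frac{|T|+\log p}K}\,\|u\|_*^2. \tag{A3}$$

Similarly, $\hat v^{(k)}\le2v_\beta$ with probability at least $1-2e^{-cn}$, and $E(\hat v^{(k)})^2\le C$. Truncating to this event and applying Bernstein's inequality gives $|\hat v-1|\le C\sqrt{\log p/K}$ with probability $1-O(p^{-L})$.

The empirical variance in (A3) equals $\hat v\,u^T\hat Mu$. Combining these bounds with (A1) yields

$$|u^T(\hat M-M)u|\le C\Big\{\sqrt{\frac{|T|+\log p}K}+\frac{h^2}{1+\lambda}\Big\}\|u\|_*^2 .$$

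Taking $T=\mathcal A\cup\{j\}$ gives (i). If $\lambda_+\le1$, the $j$th unit vector has $\|u\|_*^2\le1+\lambda+\lambda_+\le3$, so $T=\{j\}$ gives (ii). A union bound over $j$ completes the proof. ∎

### S2. Proof of Lemma 2

Put $\Theta=G_w^{-1/2}GG_w^{-1/2}$. Using (6.1) and $G_w=I+(G_w-I)P+\lambda P^\perp$, we obtain

$$\begin{aligned}F_w(G)-F_w(G_w)={}&\{\operatorname{tr}(\Theta-I)-\log\det\Theta\}\\&+\operatorname{tr}\{(G_w-I)P(\Theta+\Theta^{-1}-2I)\}+\lambda\operatorname{tr}\{P^\perp(\Theta-I)\}.\end{aligned}$$

The first term is nonnegative. The second is at least $\lambda\|\Theta^{-1/2}(\Theta-I)P\|_F^2$. The third is nonnegative, because $G\succeq(1+\lambda)I$ gives $P^\perp(\Theta-I)P^\perp\succeq0$. This proves that $G_w$ is a minimizer.

Now let $x=\|\Theta-I\|$. If $\lambda\le1$, every eigenvalue $t$ of $\Theta$ satisfies $t-1-\log t\le2\rho^2$, so $x\le C\rho$. If $\lambda>1$, the other two terms give

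$$\|(\Theta-I)P\|^2\le2\rho^2(1+x),\qquad \|P^\perp(\Theta-I)P^\perp\|\le2\rho^2.$$

Then $x\le2\rho\sqrt{2(1+x)}+2\rho^2$, and again $x\le C\rho$. For small $\rho$ it follows that $\|\Theta^{-1}-I\|\le C\rho$, which gives the bound on $Q_j$. ∎

### S3. Proof of Lemma 3

*(a)* We have $\Sigma_{\mathcal A}D_{\mathcal A}\Sigma_{\mathcal A}\succeq\lambda_-\Sigma_{\mathcal A}$, so $\|x\|_*^2\le2x^TMx$ for $x$ supported on $\mathcal A$. Hence

$$(1-2\omega)M_{\mathcal A}\preceq Z^TZ\preceq(1+2\omega)M_{\mathcal A}. \tag{A4}$$

The eigenvalues of $D_{\mathcal A}^{1/2}M_{\mathcal A}D_{\mathcal A}^{1/2}$ lie in $[\lambda_-+\lambda_-^2,\ \lambda_++\lambda_+^2]$. For small $c_0$, those of $W^{1/2}Z^TZW^{1/2}$ are within a factor 2 of this interval. Since $q(y+y^2)=1+y$, part (a) follows.

*(b)* Put $\tilde\Sigma=Z^TG_w^{-1}Z$. By (6.1),

$$Z^TZ=\tilde\Sigma+\tilde\Sigma W\tilde\Sigma. \tag{A5}$$

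Suppose $\tilde\Sigma x=t\Sigma_{\mathcal A}x$ with $x\ne0$. Then

$$\|Zx\|^2=t\,x^T\Sigma_{\mathcal A}x+t^2x^T\Sigma_{\mathcal A}W\Sigma_{\mathcal A}x.$$

This is at least $te^{-\omega}x^TM_{\mathcal A}x$ when $t\ge1$, and at most $te^\omega x^TM_{\mathcal A}x$ when $t\le1$. Comparison with (A4) gives a bound that does not involve the condition number:

$$\|\Sigma_{\mathcal A}^{-1/2}\tilde\Sigma\,\Sigma_{\mathcal A}^{-1/2}-I\|\le C\omega. \tag{A6}$$

Fix $j$, and put $\alpha=\Sigma_{\mathcal A}^{-1}\Sigma_{\mathcal Aj}$ and $r=z_j-Z\alpha$. Let $u$ be the $j$th unit vector minus $\alpha$, so that $r=\sum_iu_iz_i$. The vector $\Sigma u$ vanishes on $\mathcal A$. Hence $Mu=\Sigma u$, $u^TMu=1-R_j^2$ and $\|u\|_*^2\le1+\lambda$.

For $x$ supported on $\mathcal A$, we have $x^TMu=0$. Lemma 1(i) and polarization then give

$$|r^TZx|\le\omega\|x\|_*\|u\|_*\le C\omega\sqrt{1+\lambda}\,\|Zx\|.$$

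It follows that

$$\|Pr\|\le C\omega\sqrt{1+\lambda},\qquad \|P^\perp z_j\|^2=\|r\|^2-\|Pr\|^2=1-R_j^2+O\{\omega(1+\lambda)\}. \tag{A7}$$

Now $Pz_j=Z\alpha+Pr$ and $G_w\succeq(1+\lambda)I$. So (A6) and (A7) give

$$z_j^TG_w^{-1}Pz_j=\alpha^T\tilde\Sigma\alpha+O(\omega)=R_j^2+O(\omega). \tag{A8}$$

Adding $\|P^\perp z_j\|^2/(1+\lambda)$ proves (b) when $a=1$.

Suppose instead that $a=\lambda_+<1$. Write

$$\hat M_{jj}-Q_j(G_w)=z_j^T(I-G_w^{-1})Pz_j+\bar\lambda\|P^\perp z_j\|^2 .$$

By (a), $\|(I-G_w^{-1})P\|\le2a$. Also $\|Z\alpha\|\le C$ and $\|Pr\|\le C\omega$. By (A5), the first term is therefore $\|W^{1/2}\tilde\Sigma\alpha\|^2+O(a\omega)$. Moreover,

$$\|D_{\mathcal A}^{1/2}\Sigma_{\mathcal A}\alpha\|^2=M_{jj}-1\le a,\qquad \|D_{\mathcal A}^{1/2}(\tilde\Sigma-\Sigma_{\mathcal A})\alpha\|\le C\omega\sqrt a,$$

where the second bound uses (A6). So the first term is $M_{jj}-1+O(a\omega)$. By (A7) and $\bar\lambda\le a$, the second term is $\bar\lambda(1-R_j^2)+O(a\omega)$. Lemma 1(ii) now gives (b).

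*(c)* At $t=0$,

$$-\frac d{dt}\frac1{q(e^tx)}=\frac1{q(x)}\cdot\frac{q(x)-1}{2q(x)-1}.$$

By (a), the last factor lies in $[a/(4\kappa),\,2a]$ on the nonzero spectrum of $ZWZ^T$. By (A8), $z_j^TG_w^{-1}Pz_j\in[1/4,2]$ when $R_j^2\ge1/2$. The component on the range of $P^\perp$ does not depend on $t$, so (c) follows. ∎

### S4. Proof of Lemma 4

The values $|y_e|$ are independent of each other and of the signs $x_v$. Given these values, the sign of $a_ey_e$ is the output of a binary symmetric channel with input $x_ux_v$ and correlation $\rho_e=\tanh|a_ey_e|$. Such a channel contracts mutual information by the factor $\rho_e^2$, for every input law (Ahlswede and Gács, 1976).

Apply this conditionally on all the other observations. The information on $x_ox_{o'}$ cannot decrease if the channel is replaced by one that reveals $x_ux_v$ with probability $\rho_e^2$ and reveals nothing otherwise. Replace the edges in this way, one at a time.

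In the resulting experiment, $x_ox_{o'}$ is independent of the observations unless revealed edges join $o$ to $o'$. Its entropy is $\log2<1$. After averaging over the $|y_e|$, the edges are revealed independently with probabilities

$$E\rho_e^2\le1\wedge a_e^2(1+a_e^2)\le1\wedge2a_e^2 .$$

The connection probability is increasing in each of these, which proves the lemma. ∎
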